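\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\sign}{sign}
\begin{document}

\title{Repairs of pairwise comparison data that meet a triad threshold with few and small changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how to bring the maximum $3$-cycle product of a pairwise comparison
matrix down to a given threshold, when comparisons may be replaced by
arbitrary positive numbers. Minimizing the number of changes is NP-hard. We
show that, for complete data, every solution of one linear program makes at
most $6$ times the minimum number of changes, and changes no comparison by
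more than the worst $3$-cycle through it exceeds the threshold. Data with $h$
missing comparisons, in any pattern, can be completed with no increase in
inconsistency after at most $4h$ comparisons are revised. For complete data we
also construct a single repair that is optimal, up to absolute constants,
simultaneously for the number of changes and for every symmetric norm of the
logarithmic changes.
\end{abstract}

\section{Introduction}

Let $\mathcal{PC}_{n}$, $n\geq3$, be the set of $n$-by-$n$ \emph{reciprocal}
matrices, that is, positive matrices $A=[a_{ij}]$ with $a_{ij}a_{ji}=1$ for
all $i,j$. Two symmetrically placed off-diagonal entries record one
\emph{comparison} of two alternatives. In a \emph{partial reciprocal matrix}
(PRM), some comparisons may be missing. Their number is denoted by $h$, and
$h=0$ is allowed. A \emph{triad} is a $3$-cycle $(i,j,k)$, and its product is
$a_{ij}a_{jk}a_{ki}$. As in \cite{FJ}, inconsistency is measured by $MT(A)$,
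the largest product of a fully specified triad ($1$ if there is none).
Koczkodaj's index \cite{Kocz} equals $1-1/MT(A)$ \cite{BR}.

Furtado and Johnson \cite{FJ} showed that a PRM whose specified comparisons
form a chordal graph can be completed without increasing $MT$. They proposed
to use this fact to reduce inconsistency, by erasing a comparison of the worst
triad and filling it in again. This raises two questions. How few changes are
needed to reach an acceptable level of inconsistency, and how can they be
found? And how much of the data must be given up when the pattern is not
chordal?

For $\tau\geq1$, a \emph{$\tau$-repair} of a PRM $A$ is any
$B\in\mathcal{PC}_{n}$ with $MT(B)\leq\tau$. Its entries are not confined to a
prescribed scale. It changes a specified comparison $\{i,j\}$ by the factor
$\max\{a_{ij}/b_{ij},b_{ij}/a_{ij}\}$. For $\lambda\geq1$, let
$N_{\lambda}(A,B)$ be the number of specified comparisons changed by a factor
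greater than $\lambda$. Thus $N_{1}(A,B)$ counts all changes. Let $CH(A,\tau)$
be the fewest changes made by a $\tau$-repair, and let $ER(A,\tau)$ be the
fewest comparisons whose erasure leaves a PRM with $MT\leq\tau$. Clearly,
$ER(A,\tau)\leq CH(A,\tau)$. Equality can fail, because erased comparisons
cannot always be filled in. A $\tau$-repair is \emph{LAD} (least absolute
deviations) if it minimizes the sum of $|\log(a_{ij}/b_{ij})|$ over the
specified comparisons. Finding one is a linear program in the logarithms.

In Section \ref{few} we prove that every LAD $\tau$-repair $B$ of a PRM $A$
satisfies
\[
N_{1}(A,B)\leq\min\{6\,CH(A,\tau)+2h,\ 7\,ER(A,\tau)+4h\}.
\]
For complete data, this is within a factor $6$ of the optimum, for every size
and threshold. For $\tau=MT(A)$, it removes the chordal hypothesis of
\cite{FJ} at the price of $4h$ revisions. In Section \ref{small} we bound the
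sizes of the changes. In Section \ref{all} we combine the two estimates to
construct one $\tau$-repair $B$ with
\[
N_{\lambda}(A,B)\leq168\,ER(A,\lambda\tau)+144h\qquad\text{for all }
\lambda\geq1.
\]
For complete data it follows that, up to absolute constants, there is no need
to choose among minimizing the number of changes, their sum, their sum of
squares, or the largest of them. Section \ref{back} contains the background,
and Section \ref{concl} some remaining questions.

The problem of computing $CH(A,\tau)$ was posed by Boz\'{o}ki, F\"{u}l\"{o}p
and Poesz, first for $\tau=1$ \cite{BFP0} and then for general thresholds
\cite{BFP}, where it is written as a mixed $0$-$1$ program, with bounds on the
entries. Approximation algorithms are known in special cases, namely for
ranking tournaments \cite{KMS} (see Example \ref{tour}) and for problems of
exact consistency \cite{MMMN}. We know of no earlier constant factor guarantee
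for general data and thresholds.

The closest work concerns a different problem, that of changing few entries of
a symmetric matrix to obtain a metric. There, $\ell_{1}$ minimization was
proposed in \cite{GJ}, and a factor $O(\log n)$ was obtained by pivoting in
\cite{CFLM}. Recently, Fan \cite{Fan} proved that $\ell_{1}$ minimization
achieves the factor $6.174$, and that $5.174h$ changes suffice when $h$
distances are missing and no specified triangle is violated. Section \ref{few}
follows Fan's plan: bound the total load of a dual family of cycles, chosen to
have maximum entropy, by examining four consecutive vertices and an order among
them. The entropy device goes back to Tan and Teske \cite{TT}. We add a
smoothing step, which makes the load on a chord dominate the loads on the two
arcs that it spans. The arithmetic-geometric mean inequality then replaces the
entropy estimates of \cite{Fan}, and gives the constants $6$ and $4$. We know
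of no earlier counterpart of Sections \ref{small} and \ref{all} for either
problem.

\section{Background\label{back}}

We work with logarithms. Let $E$ be the set of pairs specified in $A$, and put
$f_{ij}=\log a_{ij}$ for $\{i,j\}\in E$, $y_{ij}=\log b_{ij}$ and
$\theta=\log\tau$. An \emph{arc} $ij$ is an ordered pair of distinct indices.
Walks and cycles are directed, and may use any arcs, whether specified or not.
A \emph{cycle} is a closed walk with at least two arcs and no repeated vertex.
For a skew-symmetric matrix $y$, the sum of $y$ over the arcs of $C$ is denoted
by $y(C)$. In particular, $y(i,j,k)=y_{ij}+y_{jk}+y_{ki}$, and
\begin{equation}
y(i,j,k)+y(i,k,l)=y(i,j,l)+y(j,k,l). \label{four}
\end{equation}

The $\tau$-repairs correspond to the points of the polyhedron
\[
P_{\theta}=\{y:\ y^{T}=-y,\ \ y(i,j,k)\leq\theta\text{ for all distinct
}i,j,k\}.
\]
The LAD repairs are the minimizers over $P_{\theta}$ of
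\[
\Vert f-y\Vert_{1}=\sum_{\{i,j\}\in E}|f_{ij}-y_{ij}|.
\]
This linear program has $O(n^{2})$ variables and $O(n^{3})$ constraints. It
can be solved in polynomial time when the logarithms, to some common base, are
given as rational numbers. Its value $v(\theta)$ is a continuous, piecewise
linear function of $\theta\geq0$, since $\theta$ occurs only on the right-hand
side of the constraints. We also write
$\langle z,y\rangle=\sum_{\{i,j\}\in E}z_{ij}y_{ij}$.

A cycle $C$ with $r$ arcs can be divided into $r-2$ triads, so
\begin{equation}
y(C)\leq(r-2)\theta\qquad\text{for }y\in P_{\theta}. \label{cyc}
\end{equation}
Given $\theta$ and $y$, we call $C$ \emph{tight} if $r\geq3$ and equality
holds. If $\theta>0$, give the arc $ij$ the (possibly negative) length
\[
\len(ij)=\tfrac{1}{2}\left(  1-y_{ij}/\theta\right)  .
\]
Then $\len(ij)+\len(ji)=1$, and (\ref{cyc}) says that $\len(C)\geq1$. These are
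the cycle inequalities familiar from the linear ordering problem \cite{NV}.

\begin{lemma}
\label{tight}Let $\theta>0$ and $y\in P_{\theta}$.

\begin{enumerate}
\item[(a)] Every nonempty closed walk has length at least $1$. One of length
$1$ with at least three arcs is a tight cycle.

\item[(b)] If $i,j,k$ occur in this cyclic order on a tight cycle, then
$(i,j,k)$ is tight and $(i,k,j)$ is not.
\end{enumerate}
\end{lemma}

\begin{proof}
A closed walk that repeats a vertex splits into at least two cycles, so it has
length at least $2$. This gives (a). For distinct $p,q,s$, the inequality
(\ref{cyc}) for $(p,q,s)$ reads $\len(ps)\leq\len(pq)+\len(qs)$. Thus, skipping
vertices of a tight cycle does not increase its length, and $(i,j,k)$ is
tight. Then $y(i,k,j)=-\theta<\theta$.
\end{proof}

For a cycle $C$ with at least three arcs, let $\chi^{C}$ be the matrix with
entry $1$ on the arcs of $C$, $-1$ on their reversals, and $0$ elsewhere. Given
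nonnegative weights $\omega(C)$ on cycles, let $m(i_{1},\ldots,i_{r})$ be the
total weight of the cycles that contain all the arcs
$i_{1}i_{2},\ldots,i_{r-1}i_{r}$. We call $m(i,j)$ the \emph{load} of $ij$.
Write $x^{+}=\max\{x,0\}$. The next lemma adapts the exchange argument of
\cite{TT,Fan}.

\begin{lemma}
\label{dec}Let $\theta>0$ and $y\in P_{\theta}$, and let $z$ be a nonnegative
combination of matrices $\chi^{C}$ with $C$ tight. Then there are weights
$\omega\geq0$ on the tight cycles with $m(i,j)=z_{ij}^{+}$ for every arc, and
numbers $\pi_{ik}(l)\geq0$, $\rho_{jl}(i)\geq0$ with $\sum_{l}\pi_{ik}(l)\leq1$
and $\sum_{i}\rho_{jl}(i)\leq1$, such that, for distinct $i,j,k,l$,
\begin{align}
m(i,j,k,l)  &  =m(i,j,k)\,\pi_{ik}(l), & m(i,k,l)  &  =z_{ik}^{+}\,\pi
_{ik}(l),\label{fwd}\\
m(i,j,k,l)  &  =m(j,k,l)\,\rho_{jl}(i), & m(i,j,l)  &  =z_{jl}^{+}\,\rho
_{jl}(i). \label{bwd}
\end{align}
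\end{lemma}

\begin{proof}
Write $z=\sum\omega(C)\chi^{C}$, over tight cycles, with $\omega\geq0$ and
$\sum\omega(C)|C|$ as small as possible. Here $|C|$ is the number of arcs.
Suppose that cycles $C$ and $C^{\prime}$ of positive weight contain $ij$ and
$ji$, respectively. Deleting these two arcs and joining the remaining paths
gives a closed walk $C^{\prime\prime}$ of length $1+1-1=1$, with
$|C|+|C^{\prime}|-2\geq4$ arcs. By Lemma \ref{tight}(a) it is a tight cycle.
Since $\chi^{C^{\prime\prime}}=\chi^{C}+\chi^{C^{\prime}}$, this contradicts
minimality. So there is no cancellation, and the loads are $z_{ij}^{+}$.

The nonnegative weightings of tight cycles with these loads thus form a
nonempty compact set. Now let $\omega$ maximize the entropy
$-\sum\omega(C)\log\omega(C)$ on this set. Fix distinct $i,k$ that lie on a
common cycle of positive weight. Each such cycle has the form $PQ$, in which
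$P$ is a path from $i$ to $k$ and $Q$ is a path from $k$ to $i$. If $PQ$ and
$P^{\prime}Q^{\prime}$ have positive weight, the closed walks $PQ^{\prime}$ and
$P^{\prime}Q$ have total length $2$, so each has length $1$. Neither has only
two arcs, since $z_{ik}^{+}z_{ki}^{+}=0$. So both are tight cycles.

We may therefore replace the array $[\omega(PQ)]$ by the rank $1$ array with
the same row and column sums. This preserves all loads, and strictly increases
the entropy unless the array is unchanged. Hence, when a cycle through $i$ and
$k$ is drawn with probability proportional to $\omega$, its parts $P$ and $Q$
are independent.

Let $\pi_{ik}(l)$ be the probability that $Q$ begins with the arc $kl$, and
let $\rho_{ik}(p)$ be the probability that $Q$ ends with the arc $pi$. If no
cycle of positive weight contains $i$ and $k$, let these numbers be $0$.
Independence, applied to the paths $P=ijk$ and $P=ik$, gives (\ref{fwd}). For
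the pair $j,l$ and the paths $jkl$ and $jl$, it gives (\ref{bwd}).
\end{proof}

\section{Repairs with few changes: arbitrary patterns\label{few}}

We compare $A$ with a second PRM $A^{\prime}$ of the same size that meets the
threshold. The matrix $A^{\prime}$ is used only in the analysis, and it need
not have a completion that meets the threshold. A pair $\{i,j\}$ is
\emph{common} if it is specified in both matrices and $a_{ij}=a_{ij}^{\prime}$.
All other pairs are \emph{exceptional}. Of these, let $n_{11}$ be specified in
both matrices, $n_{10}$ only in $A$, $n_{01}$ only in $A^{\prime}$, and
$n_{00}$ in neither. Put
\[
W(A,A^{\prime})=5n_{11}+6n_{10}+2n_{01}+4n_{00}.
\]
The following is the main estimate.

\begin{lemma}
\label{load}Let $\theta>0$, $y\in P_{\theta}$ and $MT(A^{\prime})\leq
e^{\theta}$. Let $\gamma:\mathbb{R}\rightarrow\lbrack-1,1]$ be odd and
nondecreasing. Put $z_{ij}=\gamma(f_{ij}-y_{ij})$ for $\{i,j\}\in E$, and
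$z_{ij}=0$ otherwise. If $z$ is a nonnegative combination of matrices
$\chi^{C}$ with $C$ tight, then
\[
\sum_{\{i,j\}\text{ common}}|z_{ij}|\leq W(A,A^{\prime}).
\]
\end{lemma}

\begin{proof}
Take $\omega,m,\pi,\rho$ from Lemma \ref{dec}. Where $A^{\prime}$ is specified,
put $g_{ij}=\log a_{ij}^{\prime}-y_{ij}$. Call an arc $ij$ \emph{plain} if its
pair is common and $z_{ij}>0$. For such an arc, $z_{ij}=\gamma(g_{ij})$ and
$g_{ij}>0$. Let $X$ be the set of arcs $ij$ on exceptional pairs for which
either $a_{ij}^{\prime}$ is unspecified or $g_{ij}>0$. Put $u_{ij}=z_{ij}$ on
plain arcs and $u_{ij}=1$ on $X$.

Suppose that $ij$ and $jk$ are plain and $m(i,j,k)>0$. We claim that
\begin{equation}
ik\text{ is plain or in }X,\qquad\text{and}\qquad u_{ik}\geq\max
\{z_{ij},z_{jk}\}. \label{chord}
\end{equation}
This is clear if $a_{ik}^{\prime}$ is unspecified. Otherwise, since $(i,j,k)$
is tight by Lemma \ref{tight}(b) and $MT(A^{\prime})\leq e^{\theta}$, we have
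$g(i,j,k)\leq0$. That is, $g_{ik}\geq g_{ij}+g_{jk}$, with both summands
positive. If $\{i,k\}$ is exceptional, then $ik\in X$. If it is common, the
claim follows from the monotonicity of $\gamma$.

For $r=1,2,3$, let $L_{r}$ be the sum of $m$ over the walks that consist of $r$
plain arcs. Then $L_{1}$ is the sum to be bounded. Let
\[
R=\sum_{\{i,j\}\text{ exceptional}}|z_{ij}|,\qquad Z=\sum_{ij\in X}z_{ij}^{+},
\]
so that $R$ is the total load of the arcs that are not plain. On a cycle, each
string of $r$ consecutive plain arcs is followed either by a plain arc or by an
arc that is not plain, and distinct strings are followed by distinct arcs.
Hence
\begin{equation}
L_{1}\leq L_{2}+R,\qquad L_{2}\leq L_{3}+R. \label{runs}
\end{equation}
We next show that $L_{3}$ is at most half of $L_{2}$, apart from a
contribution of $X$.

Call $(i,j,k,l)$ a \emph{window} if $ij,jk,kl$ are plain and $m(i,j,k,l)>0$.
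By (\ref{chord}), $ki$ is not plain, so the four indices are distinct. Also,
$u_{ik}\geq z_{ij}$ and $u_{jl}\geq z_{kl}$. Multiplying the first identities
in (\ref{fwd}) and (\ref{bwd}), we obtain $m(i,j,k,l)^{2}\leq UV$, in which
\[
U=\frac{m(i,j,k)\,u_{jl}\,\rho_{jl}(i)}{z_{ij}},\qquad V=\frac
{m(j,k,l)\,u_{ik}\,\pi_{ik}(l)}{z_{kl}}.
\]
By the arithmetic-geometric mean inequality,
\begin{equation}
2L_{3}\leq\sum U+\sum V, \label{amgm}
\end{equation}
with both sums over all windows.

To bound $\sum U$, fix a plain arc $ij$ and put
\[
s=\sum_{k:\ jk\text{ plain}}m(i,j,k),\qquad x=\sum_{l:\ jl\in X}m(i,j,l).
\]
Then $s+x\leq m(i,j)=z_{ij}$. In a window, $jl$ is plain or in $X$. By
(\ref{bwd}), the factor $u_{jl}\rho_{jl}(i)$ equals $m(i,j,l)$ in the first
case, and $m(i,j,l)+(1-z_{jl}^{+})\rho_{jl}(i)$ in the second. By Lemma
\ref{tight}(b), $(i,j,k,l)$ and $(i,j,l,k)$ cannot both be windows. So the
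products $m(i,j,k)m(i,j,l)$, over the windows with $jl$ plain, add up to at
most $s^{2}/2$. Therefore the windows that begin with $ij$ contribute to
$\sum U$ at most
\begin{multline*}
\frac{1}{z_{ij}}\Big(\frac{s^{2}}{2}+sx+s\sum_{l:\ jl\in X}(1-z_{jl}^{+}
)\rho_{jl}(i)\Big)\\
\leq\frac{s+x}{2}+\sum_{l:\ jl\in X}(1-z_{jl}^{+})\rho_{jl}(i).
\end{multline*}
Now sum over the plain arcs $ij$. The numbers $s$ add up to $L_{2}$, the
numbers $x$ to at most $Z$, and the last terms to at most $|X|-Z$. Thus
\[
\sum U\leq\tfrac{1}{2}L_{2}+|X|-\tfrac{1}{2}Z.
\]
The same bound holds for $\sum V$. For this, fix the last arc $kl$, use
(\ref{fwd}), and note that $(i,j,k,l)$ and $(j,i,k,l)$ cannot both be windows.

So (\ref{amgm}) gives $2L_{3}\leq L_{2}+2|X|-Z$. With (\ref{runs}), we get
$L_{2}\leq2R+2|X|-Z$, and then
\[
L_{1}\leq3R+2|X|-Z.
\]
It remains to find the contribution of each exceptional pair to the right-hand
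side. A pair specified in $A^{\prime}$ has at most one arc in $X$, and
contributes at most $3|z_{ij}|+2$. A pair not specified in $A^{\prime}$ has
both arcs in $X$, and contributes $2|z_{ij}|+4$. Since $|z_{ij}|\leq1$, and
$z_{ij}=0$ for pairs not specified in $A$, the four kinds of pairs contribute
at most $5$, $6$, $2$ and $4$, as required.
\end{proof}

\begin{lemma}
\label{common}Let $\tau\geq1$ and $MT(A^{\prime})\leq\tau$. Every LAD
$\tau$-repair of $A$ changes at most $W(A,A^{\prime})$ common pairs.
\end{lemma}

\begin{proof}
For $\varepsilon>0$, let
\[
\gamma(x)=\max\{-1,\min\{1,x/\varepsilon\}\},\qquad\Phi(x)=\int_{0}^{x}
\gamma(t)\,dt.
\]
This is Huber's smoothing of $|x|$ \cite{Huber}. Let $y^{\varepsilon}$ minimize
$\sum_{\{i,j\}\in E}\Phi(f_{ij}-y_{ij})$ over $P_{\theta+\varepsilon}$. A
minimizer exists, because the projection of $P_{\theta+\varepsilon}$ onto the
specified coordinates is a polyhedron and the objective tends to infinity with
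these coordinates. Put $z_{ij}^{\varepsilon}=\gamma(f_{ij}-y_{ij}^{\varepsilon
})$ on $E$, and $z_{ij}^{\varepsilon}=0$ elsewhere.

The objective is differentiable and the constraints are linear. By the
Karush--Kuhn--Tucker conditions, $z^{\varepsilon}$ is a nonnegative combination
of the $\chi^{C}$, over the triads $C$ with $y^{\varepsilon}(C)=\theta
+\varepsilon$. So Lemma \ref{load}, with $\theta+\varepsilon>0$ in place of
$\theta$, gives
\begin{equation}
\sum_{\{i,j\}\text{ common}}|z_{ij}^{\varepsilon}|\leq W(A,A^{\prime}).
\label{eps}
\end{equation}

Let $y\in P_{\theta}$ correspond to any LAD $\tau$-repair, and put
$\delta=f-y$. For each of the triads above, $y(C)\leq y^{\varepsilon}(C)$.
Hence $\langle z^{\varepsilon},y\rangle\leq\langle z^{\varepsilon
},y^{\varepsilon}\rangle$. As $x\gamma(x)\geq|x|-\varepsilon$, it follows that
\[
\langle z^{\varepsilon},\delta\rangle\geq\langle z^{\varepsilon}
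,f-y^{\varepsilon}\rangle\geq\Vert f-y^{\varepsilon}\Vert_{1}-\varepsilon
|E|\geq v(\theta+\varepsilon)-\varepsilon|E|.
\]
Therefore
\[
\sum_{\{i,j\}\in E}\left(  |\delta_{ij}|-z_{ij}^{\varepsilon}\delta
_{ij}\right)  \leq v(\theta)-v(\theta+\varepsilon)+\varepsilon|E|.
\]
The terms on the left are nonnegative, and the right-hand side tends to $0$
with $\varepsilon$. So $|z_{ij}^{\varepsilon}|\rightarrow1$ whenever
$\delta_{ij}\neq0$, and the claim follows from (\ref{eps}).
\end{proof}

Two choices of $A^{\prime}$ now give our first main result.

\begin{theorem}
\label{thfew}Let $A$ be a PRM with $h$ missing comparisons, and let
$\tau\geq1$. Every LAD $\tau$-repair $B$ of $A$ satisfies
\[
N_{1}(A,B)\leq\min\{6\,CH(A,\tau)+2h,\ 7\,ER(A,\tau)+4h\}.
\]
In particular, if $A$ is complete, $B$ changes at most $6$ times as many
comparisons as any other $\tau$-repair.
\end{theorem}

\begin{proof}
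By Lemma \ref{common}, $N_{1}(A,B)\leq W(A,A^{\prime})+n_{11}+n_{10}$. For the
first bound, let $A^{\prime}$ be a $\tau$-repair with the fewest changes. Then
$n_{11}=CH(A,\tau)$, $n_{01}=h$ and $n_{10}=n_{00}=0$. For the second, obtain
$A^{\prime}$ from $A$ by $ER(A,\tau)$ erasures. Then $n_{10}=ER(A,\tau)$,
$n_{00}=h$ and $n_{11}=n_{01}=0$.
\end{proof}

For $\tau=MT(A)$ nothing has to be erased, and we obtain a completion theorem
with no hypothesis on the graph.

\begin{theorem}
\label{thcomp}For every PRM $A$ with $h$ missing comparisons, there is a
$B\in\mathcal{PC}_{n}$ with $MT(B)\leq MT(A)$ that agrees with $A$ in all but
at most $4h$ specified comparisons. Every LAD $MT(A)$-repair has this property.
\end{theorem}

The next three examples show how far these statements could be improved.

\begin{example}
\label{bip}Let the graph of $A$ be complete bipartite with parts of size $r$,
and let the $r^{2}$ entries from the first part to the second be distinct
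primes. Then $MT(A)=1$ and $h=r(r-1)$. No cycle of the graph has product $1$,
so the comparisons kept by a $1$-repair form a forest. Thus at least
$(r-1)^{2}$ must be changed. The constant $4$ in Theorem \ref{thcomp} cannot be
replaced by one less than $1$, whatever the method of repair.
\end{example}

\begin{example}
\label{circ}Let $n=2r+1$ and $\tau=1$, and let $f_{ij}$ be the integer in
$[-r,r]$ congruent to $j-i$ modulo $n$. The matrix $z=\sign f$ has zero row
sums. Every $y\in P_{0}$ has the form $y_{ij}=\phi_{i}-\phi_{j}$, so
\[
\Vert f-y\Vert_{1}\geq\langle z,f-y\rangle=\Vert f\Vert_{1}.
\]
Thus $y=0$ gives an LAD repair, with $r(2r+1)$ changes. The choice $y_{ij}=j-i$
makes only $r(r+1)/2$ changes. So the constant $6$ in Theorem \ref{thfew}
cannot be replaced by one less than $4$. The same ratio occurs for metrics in
\cite{Fan}.
\end{example}

\begin{example}
\label{tour}Fix $\tau>1$ and an oriented graph $D$. Put $a_{ij}=\tau$ and
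$a_{ji}=1/\tau$ for each arc $ij$ of $D$, and leave nonadjacent pairs
unspecified. By (\ref{cyc}), a $\tau$-repair changes an arc of every directed
cycle of $D$. Conversely, an acyclic subgraph of $D$ extends to a transitive
tournament, whose matrix has $MT=\tau$. So $CH(A,\tau)$ is the least size of a
feedback arc set of $D$. Computing it is NP-hard even for tournaments
\cite{Alon,CTY}, that is, for complete $A$.

If $D$ has no directed triangle, then $MT(A)\leq\tau$. In that case
Chudnovsky, Seymour and Sullivan \cite{CSS} proved that $D$ has a feedback arc
set of size at most $h$. Theorem \ref{thcomp} extends their inequality, with
$4h$ in place of $h$, to arbitrary numerical data.
\end{example}

\section{Repairs with small changes\label{small}}

A repair with few changes might be expected to need very large ones. For
complete data, however, each change in an LAD repair is accounted for, in
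direction and in size, by a single triad of the original matrix.

\begin{theorem}
\label{thsmall}Let $A\in\mathcal{PC}_{n}$ and $\tau\geq1$, and let $B$ be an
LAD $\tau$-repair of $A$. If $b_{ij}<a_{ij}$, then there is a triad $(i,j,p)$
such that
\[
\frac{a_{ij}}{b_{ij}}\leq\frac{a_{ij}a_{jp}a_{pi}}{\tau}.
\]
In particular, if $\sigma\geq\max\{\tau,MT(A)\}$, no comparison is changed by a
factor greater than $\sigma/\tau$.
\end{theorem}

\begin{proof}
Put $\delta=f-y$, so that $\delta_{ij}>0$, and let
\[
I=\{p\notin\{i,j\}:\ y(i,j,p)=\theta\}.
\]
Consider two perturbations of $y$, each keeping it skew-symmetric. The first
adds $\varepsilon$ to $y_{pj}$ for all $p\in I\cup\{i\}$. The second adds
$\varepsilon$ to $y_{ip}$ for all $p\in I\cup\{j\}$. We show that neither
increases the sum of a tight triad.

The first increases only the triads $(p,j,q)$ with $p\in I\cup\{i\}$ and
$q\notin I\cup\{i\}$. Suppose that such a triad is tight. If $p=i$, then
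$q\in I$, a contradiction. If $p\in I$, then (\ref{four}) gives
\[
y(i,j,q)+y(i,q,p)=y(i,j,p)+y(j,q,p)=2\theta.
\]
Both terms on the left must equal $\theta$, so again $q\in I$.

The second increases only the triads $(q,i,p)$ with $p\in I\cup\{j\}$ and
$q\notin I\cup\{j\}$. If such a triad is tight, we get the contradiction
$q\in I$ directly when $p=j$, and otherwise from
\[
y(i,j,q)+y(j,p,q)=y(i,j,p)+y(i,p,q)=2\theta.
\]

So, for small $\varepsilon>0$, both perturbations stay in $P_{\theta}$, and
neither can decrease $\Vert f-y\Vert_{1}$. Raising an entry by $\varepsilon$
changes this sum by $-\varepsilon$ if the corresponding entry of $\delta$ is
positive, and by $\varepsilon$ otherwise. Add the effects of the two
perturbations. The entry $i,j$ contributes $-2\varepsilon$. Hence some $p\in I$
makes a positive contribution, which requires $\delta_{pj}\leq0$ and
$\delta_{ip}\leq0$. For this $p$,
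\[
f(i,j,p)=\theta+\delta_{ij}+\delta_{jp}+\delta_{pi}\geq\theta+\delta_{ij},
\]
as claimed.
\end{proof}

Thus, for complete data, a comparison that lies in no offending triad is never
changed. One gross error, though, places many comparisons in very inconsistent
triads. The next theorem shows that few of them undergo a large change.

\begin{theorem}
\label{thlarge}Let $A$ be a PRM with $h$ missing comparisons, let $\tau\geq1$,
and let $B$ be an LAD $\tau$-repair of $A$. Then, for every $\sigma\geq1$,
\[
N_{\sigma\tau}(A,B)\leq9\,ER(A,\sigma)+8h.
\]
\end{theorem}

\begin{proof}
Put $\delta=f-y$. Adding $\phi_{i}-\phi_{j}$ to each $y_{ij}$ does not alter
any triad sum. So $\phi=0$ minimizes $\sum_{\{i,j\}\in E}|\delta_{ij}-\phi
_{i}+\phi_{j}|$. The subgradient condition for this minimum gives a
skew-symmetric matrix $z$, with entries in $[-1,1]$ and zero row sums, such
that $z_{ij}=\sign\delta_{ij}$ whenever $\{i,j\}\in E$ and $\delta_{ij}\neq0$.

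Let $S$ consist of the $h$ missing pairs and $ER(A,\sigma)$ pairs whose erasure
leaves $MT\leq\sigma$. Call an arc $ij$ \emph{large} if $\{i,j\}\notin S$ and
$\delta_{ij}>\log\sigma+\theta$. It suffices to show that there are at most
$8|S|$ large arcs. Put
\[
\alpha_{j}=\sum_{p:\ \{j,p\}\in S}(1+z_{jp}),\qquad\beta_{i}=\sum
_{p:\ \{i,p\}\in S}(1-z_{ip}).
\]
These numbers are nonnegative, and $\sum\alpha_{j}=\sum\beta_{i}=2|S|$.

Let $ij$ be large, and let $p\notin\{i,j\}$ be such that $\{i,p\},\{j,p\}\notin
S$. Since $y(i,j,p)\geq-\theta$, we have $\delta(i,j,p)\leq\log\sigma+\theta$.
Hence $\delta_{jp}<\delta_{ip}$, and so $z_{ip}-z_{jp}\geq0$. For $p\in\{i,j\}$
this difference is $1$. Thus the negative terms among the $z_{ip}-z_{jp}$ add
up to at least $-\alpha_{j}-\beta_{i}$. As all the terms add up to $0$,
\begin{equation}
\sum_{p\in Q}(z_{ip}-z_{jp})\leq\alpha_{j}+\beta_{i}\qquad\text{for every set
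}Q\text{ of indices.} \label{rows}
\end{equation}

Let $F$ be any nonempty set of large arcs, and put $T_{j}=\{i:ij\in F\}$ and
$H_{i}=\{j:ij\in F\}$. Since $z$ is skew-symmetric and equals $1$ on $F$,
\[
\sum_{i\in T_{j}}\sum_{p\in T_{j}}(z_{ip}-z_{jp})=|T_{j}|^{2},\qquad\sum_{j\in
H_{i}}\sum_{p\in H_{i}}(z_{ip}-z_{jp})=|H_{i}|^{2}.
\]
Apply (\ref{rows}) to each $ij\in F$, once with $Q=T_{j}$ and once with
$Q=H_{i}$, and add. This gives
\[
\sum_{j}|T_{j}|^{2}+\sum_{i}|H_{i}|^{2}\leq2\sum_{j}\alpha_{j}|T_{j}|+2\sum
_{i}\beta_{i}|H_{i}|.
\]
So $0<|T_{j}|\leq2\alpha_{j}$ for some $j$, or $0<|H_{i}|\leq2\beta_{i}$ for
some $i$. Accordingly, delete from $F$ all arcs that enter $j$, or all arcs
that leave $i$. Start with the set of all large arcs, and repeat until none
remains. Each index is used at most once in each of the two roles. Hence the
number of large arcs is at most $2\sum\alpha_{j}+2\sum\beta_{i}=8|S|$.
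\end{proof}

\section{One repair for all measures of change\label{all}}

For $\tau>1$, Theorem \ref{thlarge} loses a factor $\tau^{2}$ in comparison
with Theorem \ref{thsmall}, and says nothing about changes by factors less than
$\tau$. We remove this loss by lowering the threshold in stages. The number of
changes allowed grows geometrically, a standard device in incremental
approximation (see \cite{LNRW}). The point is that the bounds of Theorem
\ref{thsmall} for successive stages telescope.

\begin{theorem}
\label{thall}Let $A$ be a PRM with $h$ missing comparisons, and let
$\tau\geq1$. There is a $\tau$-repair $B$ of $A$ such that
\[
N_{\lambda}(A,B)\leq168\,ER(A,\lambda\tau)+144h\qquad\text{for all }
\lambda\geq1.
\]
It can be found by computing $O(n^{3}\log n)$ LAD repairs.
\end{theorem}

\begin{proof}
Let $\Sigma$ consist of $\tau$ and the specified triad products of $A$ that
exceed $\tau$. Put
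\[
M(\sigma)=7\,ER(A,\sigma)+6h,\qquad K=\max\{h,1\},
\]
and let $A_{0}=A$ and $\sigma_{0}=\max\Sigma$. At stage $r=1,2,\ldots$, compute
an LAD $\sigma$-repair $B_{\sigma}$ of $A_{r-1}$ for each $\sigma\in\Sigma$.
Call $\sigma$ \emph{admissible} if $N_{1}(A,B_{\sigma})\leq12^{r}K$. Let
$\sigma_{r}$ be the least admissible value, and put $A_{r}=B_{\sigma_{r}}$.
Then
\begin{equation}
MT(A_{r})\leq\sigma_{r},\qquad N_{1}(A,A_{r})\leq12^{r}K, \label{inv}
\end{equation}
and this also holds for $r=0$. The construction does not use the numbers
$M(\sigma)$. We claim that, for $\sigma\in\Sigma$,
\begin{equation}
\sigma\text{ is admissible at stage }r\text{ if }M(\sigma)\leq6\cdot
12^{r-1}K. \label{adm}
\end{equation}

To see this, obtain $A^{\prime}$ from $A$ by $ER(A,\sigma)$ erasures, with
$MT(A^{\prime})\leq\sigma$. Apply Lemma \ref{common} to $A_{r-1}$ and
$A^{\prime}$. Here
\[
n_{11}\leq N_{1}(A,A_{r-1}),\qquad n_{01}=0,\qquad n_{10}+n_{00}=ER(A,\sigma
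)+h.
\]
A specified comparison of $A$ in which $B_{\sigma}$ differs from $A$ is erased,
or is one of the $n_{11}$ pairs, or is a common pair changed by $B_{\sigma}$.
Hence
\begin{align*}
N_{1}(A,B_{\sigma})  &  \leq ER(A,\sigma)+n_{11}+5n_{11}+6\left(
ER(A,\sigma)+h\right) \\
&  \leq6\,N_{1}(A,A_{r-1})+M(\sigma).
\end{align*}
With (\ref{inv}) for $r-1$, this proves (\ref{adm}).

Since $M(\sigma_{0})=6h$, the value $\sigma_{0}$ is always admissible, and the
stages are well defined. For $r\geq2$, the matrix $A_{r-1}$ is complete and is
its own unique LAD $\sigma_{r-1}$-repair, so $\sigma_{r-1}$ is admissible. Thus
$\sigma_{0}\geq\sigma_{1}\geq\cdots$. As $M(\tau)\leq7\binom{n}{2}$, it follows
from (\ref{adm}) that $\sigma_{r}=\tau$ after $O(\log n)$ stages. From then on
$A_{r}$ is constant. Let $B$ be this matrix.

Fix $\lambda\geq1$, and let $\sigma$ be the largest element of $\Sigma$ that
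does not exceed $\lambda\tau$. No triad product of $A$ lies in $(\sigma
,\lambda\tau]$, so $ER(A,\sigma)=ER(A,\lambda\tau)$. We choose $r$ so that
\begin{equation}
A_{r}\text{ is complete,}\qquad\sigma_{r}\leq\sigma,\qquad N_{1}(A,A_{r}
)\leq24\,M(\sigma). \label{choice}
\end{equation}
If $M(\sigma)=0$, take $r=0$. Otherwise $M(\sigma)\geq6K$, and we take the
least $r\geq1$ with $M(\sigma)\leq6\cdot12^{r-1}K$. Then $\sigma_{r}\leq\sigma$
by (\ref{adm}). Also $M(\sigma)>6\cdot12^{r-2}K$, so that $12^{r}
K<24\,M(\sigma)$, and (\ref{choice}) follows from (\ref{inv}).

By Theorem \ref{thsmall}, each stage $s>r$ changes each comparison by a factor
at most $\sigma_{s-1}/\sigma_{s}$. The product of these factors is
$\sigma_{r}/\tau\leq\lambda$. So a comparison in which $A_{r}$ agrees with $A$
is changed by $B$ by a factor at most $\lambda$. Therefore
$N_{\lambda}(A,B)\leq N_{1}(A,A_{r})\leq24\,M(\sigma)$, which is the claimed
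bound.
\end{proof}

We now compare this repair with an arbitrary one. For complete $A$, let $d(B)$
be the vector of the numbers $|\log(a_{ij}/b_{ij})|$, $i<j$, arranged as
$d_{1}(B)\geq d_{2}(B)\geq\cdots$. Put $d_{s}(B)=0$ for $s>\binom{n}{2}$. A
norm is \emph{symmetric} if it is invariant under permutations and sign changes
of the coordinates. Such a norm is monotone on nonnegative vectors.

\begin{theorem}
\label{thnorm}Let $A\in\mathcal{PC}_{n}$ and $\tau\geq1$. Let $B$ be the repair
of Theorem \ref{thall}, and let $c=168$. Then every $\tau$-repair $B^{\prime}$
of $A$ satisfies
\begin{equation}
d_{cs+1}(B)\leq3\,d_{s+1}(B^{\prime}),\qquad s=0,1,2,\ldots. \label{order}
\end{equation}
Consequently,

\begin{enumerate}
\item[(a)] $N_{1}(A,B)\leq c\,N_{1}(A,B^{\prime})$;

\item[(b)] $\Vert d(B)\Vert_{p}\leq3c^{1/p}\,\Vert d(B^{\prime})\Vert_{p}$ for
$0<p\leq\infty$;

\item[(c)] $\Vert d(B)\Vert\leq3c\,\Vert d(B^{\prime})\Vert$ for every
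symmetric norm.
\end{enumerate}

\noindent If $\tau=1$, the same statements hold, with $c=9$, for every LAD
$1$-repair $B$.
\end{theorem}

\begin{proof}
Put $t=d_{s+1}(B^{\prime})$. At most $s$ comparisons are changed by
$B^{\prime}$ by a factor greater than $e^{t}$. If they are erased from $A$,
each remaining triad has product at most $e^{3t}\tau$. So $ER(A,e^{3t}\tau)\leq
s$. By Theorem \ref{thall}, or by Theorem \ref{thlarge} for an LAD $1$-repair,
at most $cs$ entries of $d(B)$ exceed $3t$. This is (\ref{order}).

Split the coordinates of $d(B)$ into $c$ classes, according to their index
modulo $c$. By (\ref{order}), this writes $d(B)$ as a sum of $c$ vectors with
disjoint supports, each of which is, after a permutation, entry-wise at most
$3d(B^{\prime})$. Statements (a), (b) and (c) follow.
\end{proof}

The LAD $1$-repairs are the matrices $[w_{i}/w_{j}]$ in which $w$ is a
logarithmic least absolute values weight vector, as proposed by Cook and Kress
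\cite{CK}. So, for complete data, their weights fit within a factor $27$ of the
best possible in every symmetric norm of the logarithmic errors.

\begin{example}
Let $\tau=1$, and let all comparisons of $A\in\mathcal{PC}_{n}$ equal $1$,
except that $a_{12}=e^{3}$. One change suffices. The geometric means of the
rows, which give the least squares repair, change $2n-3$ comparisons. The
weights $w=(e,e^{-1},1,\ldots,1)$ give a repair $B^{\prime}$ with
$d_{1}(B^{\prime})=1$.

A repair $B$ with fewer than $n-2$ changes keeps both $a_{1p}$ and $a_{p2}$ for
some $p\geq3$. Then $b_{12}=1$ and $d_{1}(B)\geq3$. Taking $n$ large shows that
the factor $3$ in (\ref{order}) cannot be reduced, for any value of $c$. Also,
the triad $(1,2,3)$ forces a total logarithmic change of at least $3$, so the
matrix of ones is an LAD repair. It attains the bound of Theorem \ref{thsmall}.
\end{example}

\section{Conclusions\label{concl}}

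For complete data, a triad threshold can be met, by linear programming, with at
most $6$ times the fewest possible changes. The number of changes and their
sizes can be kept near their minima at the same time. For incomplete data with
any pattern, a completion that does not increase inconsistency costs at most
$4$ revisions for each missing comparison.

We have not determined the best constants. By Examples \ref{bip} and
\ref{circ}, the number of revisions needed per missing comparison is, in the
worst case, between $1$ and $4$, and the worst ratio of an LAD repair to the
optimum on complete data is between $4$ and $6$. We do not know whether, for
$\tau>1$, a single LAD repair always satisfies (\ref{order}) with some absolute
constant $c$. Finally, our proofs do not cover the variant in which the new
entries must stay in a prescribed range, such as $[1/9,9]$.

\end{document}
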